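# The order of retractions on tensors of bounded border rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retraction on a closed set follows every tangent half-line up to an error $o(t)$, where $t$ is the step size. On matrices of bounded rank, the error can be made $O(t^2)$. This paper determines how small it can be made on real third-order tensors of border rank at most $r$. For large $r$ and dimensions at least $2r$, the best exponent valid for all points and tangent vectors is $1+2^{-\Theta(r^2)}$, whether or not the trajectories are required to be continuous. The exponent $2$ already fails for $r=5$. As a consequence, at a suitable point and along a suitable direction, Armijo backtracking started from a sufficiently small step needs $2^{\Omega(r^2)}\ln(1/\eta)$ reductions as the slope $-\eta$ of a least-squares cost tends to zero, whatever the retraction.

## 1. Introduction

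A retraction $R$ on a closed set turns a point $X$ and a tangent vector $V$ into a trajectory in the set satisfying $R(X,tV)=X+tV+o(t)$. Schneider and Uschmajew (2015) require this trajectory to be continuous, whereas Hosseini and Uschmajew (2019) do not. Olikier (2024, Propositions 2 and 4) proves that, on a geometrically derivable set, the projection is a retraction in the weaker sense, and that the weaker sense suffices for Armijo backtracking to terminate. Neither result gives a rate: the first does not quantify the term $o(t)$, and the second does not quantify the threshold below which all step sizes are accepted.

On smooth submanifolds (Absil and Malick, 2012) and on matrices of bounded rank, the error of the projection is $O(t^2)$. Yang et al. (2025) compute the second-order tangent sets to the low-rank matrix, Tucker, tensor-train, and hierarchical Tucker varieties. For the canonical polyadic format, the tensors of rank at most $r$ do not form a closed set in general (de Silva and Lim, 2008). Their closure is the set of tensors of *border rank* at most $r$. Retractions are available on the manifold of decompositions (Breiding and Vannieuwenhoven, 2018), but we know of no earlier result on the order of retractions on this closed set.

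This paper shows that, on this set, the two results of Olikier (2024) can hardly be improved. In Section 3, the projection is proven to have an error $O(t^{1+\theta})$ with $\theta=2^{-O(r^2)}$, and an example with $r=5$ is given in which the best error is of order $t^{3/2}$. Sections 4 and 5 contain the main result, a matching lower bound. For all large $r$ and all dimensions at least $2r$, there are a point $X$, a tangent vector $V$, a tensor $\Lambda$, and an integer $k=2^{\Omega(r^2)}$ such that every retraction satisfies
$$\langle\Lambda,\;R(X,tV)-X-tV\rangle=(1+o(1))\,t^{1+1/k}.$$
Section 6 deduces matching bounds for backtracking along directions whose slope tends to zero.

Several ingredients are classical. Repeated squaring is the usual source of large exponents (see Kollár, 1999). Equations are encoded in tensor rank, and rank-one slices are adjoined for that purpose, by Håstad (1990), Shitov (2016), and Schaefer and Štefankovič (2018). A small parameter is used to suppress unwanted terms by Bini (1980), and by Strassen (1987) to extract $\Omega(n^2)$ scalar products from one product of $n\times n$ matrices. Our upper bound is a degree argument in the spirit of Lehmkuhl and Lickteig (1989), who study the order of approximation of border-rank decompositions. The two new steps are to chain $\Omega(n^2)$ squarings with a bounded number of $n\times n$ matrix equations, and to let the tangent vector select the decomposition, which rules out diverging decompositions.

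Background material is collected in Section 2, and Section 7 concludes. In what follows, $\mathcal E=\mathbb R^{n_1\times n_2\times n_3}$ carries the Frobenius inner product, and $C\subseteq\mathcal E$ is the closure of the set of sums of $r$ tensors $a\otimes b\otimes w$. The standard basis vectors and matrices are $e_i$ and $E_{ij}$, and $A^+$ is the pseudoinverse of $A$. Asymptotic statements in $t$ refer to sequences, whose index is omitted, along which $t\to0^+$. Their constants may depend on all fixed data.

## 2. Elements of variational analysis and semialgebraic geometry

This section recalls the definition of a retraction, two facts on semialgebraic sets, and a property of limits of rank-one matrices.

### 2.1 Tangent cone and retractions

The tangent cone $T_C(X)$ at $X\in C$ consists of all $V\in\mathcal E$ such that $\liminf_{t\to0^+}d(X+tV,C)/t=0$.

**Definition 1** (Hosseini and Uschmajew, 2019, §3.1.2). A *retraction* on $C$ assigns a point $R(X,V)\in C$ to each $X\in C$ and $V\in T_C(X)$ in such a way that $R(X,tV)=X+tV+o(t)$.

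It is *projective* if $R(X,V)$ is always a point of $C$ nearest to $X+V$.

### 2.2 Semialgebraic sets

The set $C$ is semialgebraic. We use the following facts.

**(S1)** A semialgebraic function $\delta:(0,1)\to[0,\infty)$ either vanishes near $0$ or satisfies $\delta(t)\sim\gamma t^q$ with $\gamma>0$ and $q\in\mathbb Q$. A semialgebraic correspondence on $(0,1)$ with nonempty values has a selection that is continuous on some interval $(0,t_0]$ (van den Dries and Miller, 1996).

**(S2)** If a subset of $\mathbb R^2$ is defined with one block of $q$ existential quantifiers and polynomials of degree at most $6$, then it has a quantifier-free description by finitely many polynomials of degree $2^{O(q)}$ (Basu et al., 2006, Theorem 14.16).

### 2.3 Bases of rank-one matrices

Let $L$ be a linear space of matrices. A rank-one matrix $ab^\top\in L$ is called *simple* if its multiples are the only elements of $L$ of the form $ay^\top+xb^\top$, that is, the only ones tangent at $ab^\top$ to the manifold of rank-one matrices.

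**Lemma 2.** Consider a sequence of $r$-dimensional spaces $L'$ converging to $L$, each with a basis $Z_1',\dots,Z_r'$ of rank-one matrices of unit norm. Suppose that each $Z_i'$ converges. Then the limits are rank-one elements of $L$, and no two of them are multiples of the same simple element.

**Proof.** The first claim is clear. Suppose that, after a change of sign, $Z_i'$ and $Z_j'$ have the same limit $Z$, with $i\ne j$. Any accumulation point of $(Z_i'-Z_j')/\|Z_i'-Z_j'\|$ is a unit element of $L$ tangent at $Z$ to the manifold of rank-one matrices. It is orthogonal to $Z$ because $\|Z_i'\|=\|Z_j'\|$. Hence $Z$ is not simple. ∎

## 3. Projective retractions on tensors of bounded border rank

No retraction has a smaller error than a projective one, whose error is $d(X+tV,C)$. Proposition 3 bounds this distance with an exponent independent of the dimensions. Proposition 4 shows on a small example how fractional exponents arise.

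**Proposition 3.** There is an absolute constant $\kappa_2>0$ such that, with $\theta:=2^{-\kappa_2r^2}$, for all dimensions, all $X\in C$, and all $V\in T_C(X)$,
$$d(X+tV,C)=O(t^{1+\theta}).$$
This error bound holds for every projective retraction, and for some retraction whose trajectories are continuous.

**Proof.** Write $V=\lim (X_i-X)/t_i$ with $X_i\in C$. In each mode, the unfoldings of $X$ and $X_i$ have rank at most $r$. Hence the unfoldings of $X$ and $V$, placed side by side, have rank at most $2r$. Thus $X,V\in S_1\otimes S_2\otimes S_3$ for subspaces $S_j$ of dimension at most $2r$. The orthogonal projection onto this product maps $C$ into $C$, so we may assume that $n_1,n_2,n_3\le2r$.

Let $\delta(t):=d(X+tV,C)$. By (S1), we may assume that $\delta(t)\sim\gamma t^q$, and $q>1$ since $V$ is tangent. The inequality $\delta(t)<y$ holds if and only if $y>0$ and there exist $a_i,b_i,w_i$ with
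$$\Big\|X+tV-\sum_{i=1}^ra_i\otimes b_i\otimes w_i\Big\|^2<y^2.$$
This formula has at most $6r^2$ quantified variables, and the graph of $\delta$ lies in the boundary of the set that it defines. By (S2), a nonzero polynomial of degree at most $2^{\kappa_2r^2}$ vanishes at $(t,\delta(t))$ along a sequence $t\to0^+$. Two of its monomials, $t^iy^j$ and $t^{i'}y^{j'}$, must then satisfy $i+qj=i'+qj'$. The denominator of $q$ is therefore at most $2^{\kappa_2r^2}$, whence $q\ge1+\theta$.

For the last claim, choose for each $X$ and each unit $V$ a selection of nearest points to $X+tV$ that is continuous on some $(0,t_0]$, and keep it constant for $t\ge t_0$. It tends to $X$ as $t\to0^+$. ∎

**Proposition 4.** If $r=5$ and $\mathcal E=\mathbb R^{3\times4\times5}$, there exist $X\in C$ and $V\in T_C(X)$ such that $d(X+tV,C)=\Theta(t^{3/2})$.

**Proof.** Let $\mathbf 1:=(1,1,1)^\top$, $a:=(1,2,3)^\top$, and $b:=(2,3,4)^\top$. Define $X+tV$ by its five slices
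$$[E_{11}\;\,0],\quad[E_{22}\;\,0],\quad[E_{33}\;\,0],\quad[\mathbf 1\mathbf 1^\top-tE_{12}\;\;t\mathbf 1],\quad[ab^\top\;\,0].$$
The cubic $\chi(Z):=z_{12}z_{23}z_{31}-z_{21}z_{32}z_{13}$ vanishes on rank-one matrices. Conversely, if $\chi(Z)=0$ and the off-diagonal entries of $Z\in\mathbb R^{3\times3}$ are nonzero, exactly one choice of the diagonal gives rank one, namely $z_{11}=z_{12}z_{31}/z_{32}$ and its cyclic analogues. We have
$$\chi(\lambda\mathbf 1\mathbf 1^\top+\mu ab^\top-tE_{12})=2\lambda\mu^2-t(\lambda+6\mu)(\lambda+8\mu).\tag{1}$$

For $\lambda=1$, this has a real root $\mu=O(\sqrt t)$. Hence $\mathbf 1\mathbf 1^\top-tE_{12}+\mu ab^\top$ equals some $uw^\top$ off the diagonal, with $u=\mathbf 1+O(\sqrt t)$. Replacing the column $t\mathbf 1$ by $tu$ puts the five slices in the span of five rank-one matrices. Thus $d(X+tV,C)=O(t^{3/2})$, and $V$ is tangent.

Let $L$ be the span of the slices of $X$. By (1) with $t=0$, its rank-one elements are the multiples of these slices. The first three are simple because $a_ib_j\ne a_jb_i$ for $i\ne j$. The fifth is simple too: differentiating $\chi$ shows that a tangent element has $\lambda=0$, and the diagonal of a tangent element is determined by its off-diagonal entries.

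Let $Y$ have rank at most $5$, with $\xi:=\|Y-X-tV\|\le d(X+tV,C)+t^2=o(t)$. The span of its slices has a basis of five rank-one matrices. By Lemma 2, after passing to a subsequence and rescaling, one of them, $Z$, tends to $[\mathbf 1\mathbf 1^\top\;0]$. Write $Z$ as a combination of the slices of $Y$, with coefficients $1$ and $\mu\to0$ on the last two. Then $\chi(Z)=0$ and (1) give $\mu^2\sim t/2$. Moreover,
$$0=z_{13}z_{24}-z_{23}z_{14}=-4\mu t+O(\xi).$$
Hence $t^{3/2}=O(\xi)$. ∎

In this example, the first three columns force the decomposition to move by $\sqrt t$, and the fourth column turns this motion into an error $t\sqrt t$. The next two sections replace the square root by a root of order $2^{\Omega(r^2)}$.

## 4. Matrix equations that extract roots

This section constructs a bounded number of equations in $n\times n$ matrices that extract a root of order $2^{\Omega(n^2)}$.

**Definition 5.** A *system* of size $p\ge3$ and dimension $n$ has unknowns $U=(U_1,\dots,U_p)\in(\mathbb R^{n\times n})^p$ and at most $p$ equations. Each has the form
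$$\sum_\alpha N_\alpha U_\alpha K_\alpha=0\qquad\text{or}\qquad U_\gamma=U_\alpha U_\beta,$$
where $N_\alpha,K_\alpha\in\mathbb R^{n\times n}$ are constant and $\alpha,\beta,\gamma$ are distinct. It *extracts a $k$th root* if:

**(a)** it has a sequence of solutions $U\to0$ along which $U_2=tI$ with $t>0$;

**(b)** whenever $U\to0$, $t\to0^+$, the equations hold up to $o(t)$, and $U_2=tI+o(t)$, it holds that $U_1=t^{1/k}(I+o(1))$.

We may also use equations that are sums of boundedly many products of boundedly many matrices, provided that each product contains an unknown. Naming partial products and copies as new unknowns restores the above form, preserves (a) and (b), and keeps the size bounded.

We first allow an additional operation: the truncation $\mathcal T$ that keeps the entries $(i,j)$ with $i\ge j$ and sets the others to zero. A *circuit* is a sequence of gates acting on $n\times n$ matrices. Each gate is a sum, a product, a map $Z\mapsto NZK$ with $N$ and $K$ constant, or $\mathcal T$.

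Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. For odd $l\ge1$, set
$$F:=F_{l+2},\qquad n:=4F+1,\qquad m:=F^2.\tag{2}$$

**Lemma 6.** There exist a homogeneous quadratic map $\Phi$ from $(\mathbb R^{n\times n})^4$ to itself, computed by a circuit whose number of gates is independent of $l$, a point $H_0$, and a linear form $\ell$ with the following property. The analytic solution $H_*(s)$ of
$$H=sH_0+\Phi(H),\qquad H_*(0)=0,\tag{3}$$
satisfies $\ell(H_*(s))=s^{2^m}(1+O(s))$.

**Proof.** *An increasing sequence.* Let $\zeta:=(\sqrt5-1)/2$, so that $\zeta^2+\zeta=1$. Write each $v\in\mathbb Z[\zeta]\subset\mathbb R$ as $v=a(v)\zeta+b(v)$ with integers $a(v)$ and $b(v)$. Multiplication by $\zeta$ acts as $(a,b)\mapsto(b-a,a)$, which has determinant $-1$. By induction on $j$,
$$a(\zeta^j)=(-1)^{j+1}F_j,\qquad F_{j+1}\zeta^j+F_j\zeta^{j+1}=1.$$
On the strip $\mathcal S:=\{v\mid0\le a(v)<F\}$, define
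$$v^+:=\begin{cases}v+\zeta^l&\text{if }0\le a(v)<F_{l+1},\\ v+\zeta^{l+1}&\text{if }F_{l+1}\le a(v)<F.\end{cases}$$
This is a bijection of $\mathcal S$ that adds $F_l$ to $a(v)$ modulo $F$. Since $F_l$ and $F$ are coprime, $F$ consecutive steps visit each value of $a$ once, and they increase $v$ by $F_{l+1}\zeta^l+F_l\zeta^{l+1}=1$. Hence the orbit $(v_j)_{j\in\mathbb Z}$ of $v_0:=0$ lists all of $\mathcal S$ in increasing order. (This is a case of the three-gap theorem; see Sós, 1958.)

For $0\le j\le m$, we have $0\le v_j\le F$, and so $-F<b(v_j)\le F$. It follows that, for $0\le i,i'\le m$,
$$-3F<a(\zeta^2v_i+\zeta v_{i'})<4F.\tag{4}$$

*A basis of matrices.* In this proof, rows and columns are indexed by $0,\dots,n-1$, modulo $n$. Let $\omega:=e^{2\pi\mathrm i/n}$ and, for $v=a\zeta+b$, define
$$\Omega_ve_j:=\omega^{b(2j+a)}e_{j+a}.$$
These are the Weyl matrices (Schwinger, 1960). They depend only on $(a,b)$ modulo $n$ and, since $n$ is odd, they form a basis of $\mathbb C^{n\times n}$. Direct computation gives
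$$\Omega_u\Omega_v=\omega^{b(u)a(v)-a(u)b(v)}\,\Omega_{u+v}.$$
Multiplication by $\zeta^2$ preserves the exponent, and multiplication by $\zeta$ changes its sign. Therefore $\Omega_v\mapsto\Omega_{\zeta^2v}$ is an automorphism of the algebra $\mathbb C^{n\times n}$, and $\Omega_v\mapsto\Omega_{\zeta v}$ is an antiautomorphism. Since all automorphisms of this algebra are inner, there are invertible $A$ and $B$ such that
$$A\Omega_vA^{-1}=\Omega_{\zeta^2v},\qquad B\Omega_v^\top B^{-1}=\Omega_{\zeta v}.$$

*The circuit.* For $0<d<n$, let $\Pi_d$ keep the entries with $(i-j)\bmod n<d$. It fixes $\Omega_v$ if $a(v)\bmod n<d$ and annihilates it otherwise. Since $\Omega_\zeta$ is the cyclic shift, an entrywise check gives
$$\Pi_d(Z)=\mathcal T(Z)-\Omega_\zeta^{d}\,\mathcal T(\Omega_\zeta^{-d}Z)+\operatorname{diag}(I_d,0)Z.$$
Define
$$\Sigma(Z):=\Pi_{F_{l+1}}(Z)\,\Omega_{\zeta^l}+(\Pi_F-\Pi_{F_{l+1}})(Z)\,\Omega_{\zeta^{l+1}},$$
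$$\Psi(Z,Z'):=\Sigma(AZA^{-1}BZ'B^{-1}),$$
$$\Phi(Z,Z'):=\big(\Psi(Z,Z'),\ \Psi(Z'^\top,Z^\top)^\top\big),\qquad H_0:=(I,I).$$
The second component of $\Phi$ needs no transposition gate. Indeed, transposing the formula for $\Psi$ reverses the products and replaces $\mathcal T$ by the upper triangular truncation, which is obtained from $\mathcal T$ by reversing the order of rows and columns. Separating real and imaginary parts gives a real circuit of bounded size. By uniqueness, $H_*=(Z,Z^\top)$, where $Z=Z(s)$ solves
$$Z=sI+\Psi(Z,Z^\top).\tag{5}$$

*Orders of vanishing.* Let $0\le i,i'\le m$. By (4) and $n=4F+1$, the matrix $\Psi(\Omega_{v_i},\Omega_{v_{i'}}^\top)$ is zero unless $\zeta^2v_i+\zeta v_{i'}$ is an element $v_j$ of $\mathcal S$. In that case, it is a nonzero multiple of $\Omega_{v_{j+1}}$. As $v_j$ is a convex combination of $v_i$ and $v_{i'}$ with positive weights,
$$i=i'=j\qquad\text{or}\qquad\min\{i,i'\}<j<\max\{i,i'\}.$$

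The matrices $\Omega_{v_0}=I,\dots,\Omega_{v_m}$ are distinct basis elements. Consider the formal series of the form
$$Z\equiv\sum_{j=0}^mx_j(s)\,\Omega_{v_j}\pmod{s^{2^m+1}},\qquad x_j(s)\text{ divisible by }s^{2^j}.$$
For such a series, the right-hand side of (5) has coefficient $s$ on $\Omega_{v_0}$. Its coefficient on $\Omega_{v_{j+1}}$ is a nonzero multiple of $x_j^2$, plus multiples of products $x_ix_{i'}$ with $\max\{i,i'\}\ge j+1$. These products vanish to order greater than $2^{j+1}$. The term on $\Omega_{v_{m+1}}$ is zero modulo $s^{2^m+1}$.

The form is thus preserved by the iteration of (5). Starting from $0$, this iteration converges coefficientwise to the Taylor series of the solution, which therefore has this form. By induction on $j$, its coefficient $x_j$ vanishes to order exactly $2^j$. Let $\ell$ take the coordinate on $\Omega_{v_m}$, divide it by the leading coefficient of $x_m$, and return the real part. ∎

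It remains to remove the truncation gates. They are approximated with a small parameter $\varepsilon$, and the output of the chain of squarings is itself used as this parameter.

**Proposition 7.** There is an absolute constant $p$ such that, for all $n$ and $m$ as in (2), some system of size $p$ and dimension $n$ extracts a $k$th root with $k=2^{m+1}n$.

**Proof.** Index rows and columns by $1,\dots,n$, and let $S:=\sum_{i<n}E_{i+1,i}$. The linear map $\Delta(T):=T-STS^\top$ is invertible. It satisfies $\Delta(I)=E_{11}$ and $\operatorname{tr}\Delta(T)=T_{nn}$. With the notation of Lemma 6, write $H=(H^1,\dots,H^4)$ and $\ell(H)=\sum_i\operatorname{tr}(N_iH^i)$.

The unknowns are $U_1,U_2,\Gamma_s,\Gamma_\varepsilon,D,T,H$, and one matrix for each gate of the circuit applied to $H$. Let $\widehat\Phi$ denote the four output unknowns. The equations are
$$\Delta(\Gamma)=E_{11}\Gamma E_{11}\quad\text{for }\Gamma\in\{\Gamma_s,\Gamma_\varepsilon,U_2\},\tag{6}$$
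$$D=\Gamma_\varepsilon^2(E_{11}+SDS^\top),\qquad E_{11}U_2E_{11}=E_{1n}D^2E_{n1},\qquad U_1=\Gamma_s^2,\tag{7}$$
$$\Delta(T)=\sum_iN_iH^i,\qquad E_{11}\Gamma_\varepsilon E_{11}=E_{1n}TE_{n1},\tag{8}$$
$$H=\Gamma_sH_0+\widehat\Phi,\tag{9}$$
together with the equations of the gates, except that each truncation $Y=\mathcal T(Z)$ is replaced by
$$YD+\Gamma_\varepsilon DY=ZD.\tag{10}$$
The size of this system is bounded.

Let $s$ and $\varepsilon$ be the $(1,1)$ entries of $\Gamma_s$ and $\Gamma_\varepsilon$. Equations (6)–(8) determine $T$ and state that
$$\Gamma_s=sI,\quad\Gamma_\varepsilon=\varepsilon I,\quad D=\operatorname{diag}(\varepsilon^2,\varepsilon^4,\dots,\varepsilon^{2n}),$$
$$U_1=s^2I,\quad U_2=\varepsilon^{4n}I,\quad\varepsilon=\ell(H).\tag{11}$$
Equation (10) then reads $(\varepsilon^{2j}+\varepsilon^{2i+1})Y_{ij}=\varepsilon^{2j}Z_{ij}$. For $0<|\varepsilon|\le1/2$, the coefficient of $Y_{ij}$ has modulus at least $\varepsilon^{2n}/2$, and the solution is $Y=\mathcal T_\varepsilon(Z)$, where
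$$\mathcal T_\varepsilon(Z)_{ij}:=\frac{Z_{ij}}{1+\varepsilon^{2(i-j)+1}}.$$
The map $\mathcal T_\varepsilon$ extends analytically to $\varepsilon=0$, with $\mathcal T_0=\mathcal T$.

To prove (a), let $\Phi_\varepsilon$ be computed by the circuit with $\mathcal T_\varepsilon$ in place of $\mathcal T$. Since $\Phi_\varepsilon(0)=0$ and $\Phi_0$ is quadratic, the map $H\mapsto\Phi_{\ell(H)}(H)$ has zero derivative at $0$. Hence $H=sH_0+\Phi_{\ell(H)}(H)$ has a solution $H(s)\to0$ as $s\to0$. For small $s\ne0$, the number $\varepsilon:=\ell(H(s))$ is nonzero, for otherwise $H(s)=H_*(s)$ and $\ell(H_*(s))=0$. Defining the other unknowns by (8), (11), and the gates gives solutions that tend to $0$, with $t=\varepsilon^{4n}>0$.

Consider now a sequence as in (b). The maps $\Delta$ and $D\mapsto D-\varepsilon^2SDS^\top$ have bounded inverses, so all identities in (11) hold up to $o(t)$. In particular, $t\sim\varepsilon^{4n}$. As $Z\to0$, equation (10) yields
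$$Y=\mathcal T_\varepsilon(Z)+o(t/\varepsilon^{2n})=\mathcal T(Z)+o(\varepsilon).$$
All gates are Lipschitz on bounded sets, so (9) gives $H=sH_0+\Phi(H)+o(\varepsilon)$. Since $\Phi$ is a contraction near $0$, it follows that $H=H_*(s)+o(\varepsilon)$. Applying $\ell$ gives $\varepsilon\sim s^{2^m}$. Hence $t\sim(s^2)^k$, and $U_1=s^2I+o(t)=t^{1/k}(I+o(1))$. ∎

## 5. Arbitrary retractions on tensors of bounded border rank

This section encodes a system in a tangent half-line, with a rank linear in the dimension of the system. The main result, Theorem 9, follows.

**Proposition 8.** Suppose that a system of size $p$ and dimension $n$ extracts a $k$th root. Let $r\ge6pn(p^2+1)$ and $n_1,n_2,n_3\ge2r$. Then there exist $X\in C$, a nonzero $V\in T_C(X)$, and $\Lambda\in\mathcal E$ orthogonal to $X$ and $V$ such that
$$Y\in C,\quad Y=X+tV+o(t)\quad\Longrightarrow\quad\langle\Lambda,Y\rangle=(1+o(1))\,t^{1+1/k}.\tag{12}$$

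**Proof.** *Step 1: equations as rank conditions.* Let $N:=pn$, and partition $W\in\mathbb R^{N\times N}$ into $n\times n$ blocks $W_{\alpha\beta}$. We list conditions of the form
$$\operatorname{rank}(J_g+P_gWQ_g)\le\operatorname{rank}J_g,\qquad g=0,\dots,G,$$
where $G\le p^2$.

- Condition $0$ has $J=0$ and $PWQ=W_{22}$.
- For each $\alpha\ne\beta$, one condition has $J=0$ and $PWQ=W_{\alpha\beta}$. Condition $1$ is the one with $(\alpha,\beta)=(1,2)$.
- Each linear equation gives $J=0$, $P=[N_1\,\cdots\,N_p]$, and $Q=[K_1^\top\,\cdots\,K_p^\top]^\top$.
- Each equation $U_\gamma=U_\alpha U_\beta$ gives $J=\operatorname{diag}(I_n,0_n)$, $P=[e_\beta\;\;e_\alpha+e_\gamma]^\top\otimes I_n$, and $Q=[e_\alpha\;\;e_\beta+e_\gamma]\otimes I_n$ (Kronecker products).

In the last case, if $W=\operatorname{diag}(U_1,\dots,U_p)$, then
$$J+PWQ=\begin{bmatrix}I&U_\beta\\U_\alpha&U_\gamma\end{bmatrix},$$
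whose Schur complement is $U_\gamma-U_\alpha U_\beta$. Thus conditions $1,\dots,G$ say that $W$ is block diagonal and that its diagonal blocks solve the system.

For each condition, define
$$\mathcal B_g(W):=\begin{bmatrix}P^+JQ^++W&I-P^+P\\I-QQ^+&0\end{bmatrix}\in\mathbb R^{2N\times2N}.$$
Multiplication on both sides by block unitriangular matrices, which are bounded if $W$ is, turns the upper left block into $P^+(J+PWQ)Q^+$ and leaves the other blocks unchanged. The nonzero singular values are then those of that block and a fixed number of ones. Multiplying that block by $P$ and $Q$ gives back $J+PWQ$. Consequently:

**(R)** Condition $g$ holds if and only if $\operatorname{rank}\mathcal B_g(W)\le\operatorname{rank}\mathcal B_g(0)$. If $W$ is bounded and $\mathcal B_g(W)$ is within $o(t)$ of a matrix of at most that rank, then $J_g+P_gWQ_g$ is within $o(t)$ of a matrix of rank at most $\operatorname{rank}J_g$.

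*Step 2: the tensors.* Let $\rho_g:=\operatorname{rank}\mathcal B_g(0)\le2N$, so that $3\sum_g\rho_g\le r$. Form
$$\mathbb R^\nu=\mathbb R^N\oplus\mathcal P_0\oplus\dots\oplus\mathcal P_G.$$
The first $N$ coordinates are called *common*. The coordinate space $\mathcal P_g$ has dimension $N+2\rho_g$, except that $\mathcal P_0$ has $r-3\sum_g\rho_g$ additional coordinates. Let $M_g\in\mathbb R^{\nu\times\nu}$ be $\operatorname{diag}(\mathcal B_g(0),I)$ on $\mathbb R^N\oplus\mathcal P_g$ and zero elsewhere. The ranks of the $M_g$ add up to $r$. Matrices on the common coordinates are extended by zeros.

We choose a particular rank factorization of $M_g$. To each term $xy^\top$ of a rank factorization of $\mathcal B_g(0)$, assign its own two coordinate vectors $e,e'$ of the identity block. Then
$$xy^\top+ee^\top+e'e'^\top=\big([x\;e\;e']\,\mathsf O\big)\big([y\;e\;e']\,\mathsf O\big)^\top,\qquad\mathsf O:=\frac13\begin{bmatrix}1&2&2\\2&1&-2\\2&-2&1\end{bmatrix},$$
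is a sum of three rank-one terms. Their restrictions to the coordinates $e,e'$ are linearly independent, since $(2,2)$, $(1,-2)$, and $(-2,1)$ are pairwise nonparallel. Each additional coordinate $e$ of $\mathcal P_0$ contributes the term $ee^\top$. We obtain a partition $I_0,\dots,I_G$ of $\{1,\dots,r\}$ and factorizations
$$M_g=A_gB_g^\top=\sum_{i\in I_g}Z_i,\qquad Z_i=a_ib_i^\top,$$
with the following property.

**(P)** The matrices $A_g$ and $B_g$ have full column rank and vanish on $\mathcal P_h$ for $h\ne g$. The $\mathcal P_g\times\mathcal P_g$ blocks of the $Z_i$, $i\in I_g$, are linearly independent.

In particular, $Z_1,\dots,Z_r$ are linearly independent. Let $w_1,\dots,w_G,f_1,\dots,f_r$ be the standard basis of $\mathbb R^G\oplus\mathbb R^r$, and let $w_0:=-(w_1+\dots+w_G)$. With $E:=\operatorname{diag}(0_n,I_n,0)$ on the common coordinates, define
$$X:=\sum_{g=0}^GM_g\otimes w_g,\qquad V:=-E\otimes w_0+\sum_{i=1}^rZ_i\otimes f_i.$$
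Then $X\in C$. The dimensions $\nu\le(G+2)N+r$ and $G+r$ are at most $2r$. Padding with zeros and restricting to a subtensor do not increase the border rank, so it suffices to work in $\mathbb R^{\nu\times\nu\times(G+r)}$.

*Step 3: $V$ is tangent.* Take solutions as in (a), and let $W:=\operatorname{diag}(U_1,\dots,U_p)$. Set $M_0':=M_0+W-tE$ and $M_g':=M_g+W$ for $g\ge1$. By (R), $\operatorname{rank}M_g'\le\operatorname{rank}M_g$. Since $M_g'\to M_g$, we can write $M_g'=\sum_{i\in I_g}Z_i'$ with rank-one matrices $Z_i'\to Z_i$. As $\sum_gw_g=0$,
$$\sum_g\sum_{i\in I_g}Z_i'\otimes(w_g+tf_i)=X+tV+o(t).$$
The left-hand side belongs to $C$, so $V\in T_C(X)$.

*Step 4: every decomposition converges.* Let $Y$ be as in (12). After a perturbation of size at most $t^3$, we may write
$$Y=\sum_{i=1}^rZ_i'\otimes(w_i'+f_i'),\qquad Z_i'=a_i'b_i'^\top,\quad w_i'\in\mathbb R^G,\quad f_i'\in\mathbb R^r.$$
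It suffices to prove that every subsequence has a further subsequence satisfying the conclusion of (12), for a fixed $\Lambda$. The last $r$ slices of $Y$ are $t(Z_i+o(1))$. They are linearly independent and lie in the span of the $Z_i'$. Hence the $Z_i'$ form a basis of a space that converges to $L:=\operatorname{span}\{Z_1,\dots,Z_r\}$.

Suppose that $Z=\sum_j\lambda_jZ_j$ has rank one. Its restriction to $\mathcal P_0\oplus\dots\oplus\mathcal P_G$ is block diagonal, so by (P) the nonzero $\lambda_j$ belong to a single $I_g$. Since $A_g$ and $B_g$ have full column rank, only one $\lambda_j$ is nonzero.

Suppose instead that $Z=\sum_j\lambda_jZ_j$ equals $a_iy^\top+xb_i^\top$ with $i\in I_g$. Its $\mathcal P_h\times\mathcal P_h$ block vanishes for $h\ne g$, so $\lambda_j=0$ outside $I_g$. The diagonal of $A_g^+Z(B_g^+)^\top$ then shows that $\lambda_j=0$ for $j\ne i$.

Thus the rank-one elements of $L$ are the multiples of the $Z_i$, and all are simple. By Lemma 2, after passing to a subsequence, reordering, and rescaling, $a_i'\to a_i$ and $b_i'\to b_i$. The linear independence of the $Z_i$ now gives
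$$w_i'\to w_g\quad(i\in I_g),\qquad f_i'=t(f_i+o(1)).\tag{13}$$
Rescaling by factors that tend to $1$, we arrange that $w_i'=w_g+\delta_i$ with $\delta_i\perp w_g$.

*Step 5: the decomposition solves the system up to $o(t)$.* Let
$$M_g':=\sum_{i\in I_g}Z_i'=A_g'B_g'^\top,\qquad\xi:=\|Y-X-tV\|+\max_i\|\delta_i\|,$$
so that $\xi\to0$. Define $W\in\mathbb R^{\nu\times\nu}$ by the first equality below. Then $W\to0$, and comparing the first $G$ slices gives the second:
$$M_0'=M_0+W-tE,\qquad M_g'=M_g+W+O(\xi)\quad(g\ge1).\tag{14}$$
We claim that $\xi=o(t)$.

Fix $h$, and let $W^h$ consist of the rows of $W$ in $\mathcal P_h$. For $g\ne h$, the corresponding rows of $M_g'$ equal $W^h+O(\xi)$. Since $B_g'\to B_g$ and $B_g$ has full column rank, every $x\in\ker M_g$ is a limit of vectors $x'\in\ker M_g'$. Then $W^hx'=O(\xi)$, and so
$$\|W^hx\|=O(\xi)+o(\|W^h\|).$$
The spaces $\ker M_g$ with $g\ne h$ span $\mathbb R^\nu$. Indeed, $\ker M_g$ contains $\mathcal P_{h'}$ for all $h'\ne g$, and it contains the $\beta$th block of common coordinates whenever $g$ is one of the $p-1\ge2$ conditions on a block $W_{\alpha\beta}$ with $\alpha\ne\beta$. Hence $W^h=O(\xi)$. The same argument applies to the columns.

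Thus, for $g\ne h$, the rows and columns of $M_g'$ in $\mathcal P_h$ are $O(\xi)$. Since $A_g'$ and $B_g'$ have bounded left inverses,
$$a_i'\text{ and }b_i'\text{ are }O(\xi)\text{ on }\mathcal P_h\qquad(i\notin I_h).\tag{15}$$
Restrict $Y-X-tV$ to $\mathcal P_h\times\mathcal P_h$, and project its third mode onto the orthogonal complement of $w_h$ in $\mathbb R^G$. This annihilates $X$ and $V$. By (15),
$$\sum_{i\in I_h}Z_i'|_{\mathcal P_h\times\mathcal P_h}\otimes\delta_i=o(t)+O(\xi^2).$$
By (P), $\delta_i=o(t)+O(\xi^2)$ for all $i$. Hence $\xi=o(t)+O(\xi^2)$, which proves the claim.

Outside its common block, $W$ is therefore $o(t)$, and we replace it by that block. Since $\operatorname{rank}M_g'\le\operatorname{rank}M_g$, (14) and (R) apply to every condition, with $W-tE$ in place of $W$ for $g=0$. They show that the off-diagonal blocks of $W$ are $o(t)$, that $U_\alpha:=W_{\alpha\alpha}$ solves the system up to $o(t)$, and that $U_2=tI+o(t)$. By (b),
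$$W^\top e_1=t^{1/k}(e_1+o(1)).\tag{16}$$

*Step 6: one entry of $Y$ reveals the root.* By the choice of condition $1$, the first row of $M_1$ is zero, and $e_1^\top$ is a row of $M_1$, coming from $I-Q_1Q_1^+$. Thus $A_1^\top e_1=0$ and $\mu:=B_1^+e_1\ne0$. Fix $j\in I_1$ with $\mu_j\ne0$. By (P), there is a coordinate $q$ of $\mathcal P_1$ with $(b_j)_q\ne0$. Define
$$\Lambda:=\frac{e_1\otimes e_q\otimes f_j}{\mu_j\,(b_j)_q}.$$
This tensor does not depend on the sequence $Y$. It is orthogonal to $X$, and also to $V$ because $(a_j)_1=0$.

By (14) and (16), $B_1'A_1'^\top e_1=t^{1/k}(e_1+o(1))$. Hence $(a_i')_1=t^{1/k}(\mu_i+o(1))$ for $i\in I_1$. In the sum
$$\langle e_1\otimes e_q\otimes f_j,Y\rangle=\sum_{i=1}^r(a_i')_1\,(b_i')_q\,\langle f_i',f_j\rangle,$$
the terms with $i\notin I_1$ are $o(t^2)$ by (13) and (15). By (13), those with $i\in I_1$ add up to $t^{1+1/k}(\mu_j(b_j)_q+o(1))$. This proves (12). ∎

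**Theorem 9.** There are absolute constants $\kappa_1>0$ and $r_0$ with the following property. If $r\ge r_0$ and $n_1,n_2,n_3\ge2r$, then there exist $X\in C$, a nonzero $V\in T_C(X)$, a tensor $\Lambda$ orthogonal to $X$ and $V$, and an integer $k\ge2^{\kappa_1r^2}$ such that every retraction $R$ on $C$ satisfies
$$\langle\Lambda,\;R(X,tV)-X-tV\rangle=(1+o(1))\,t^{1+1/k}.$$
In particular, $d(X+tV,C)\ge t^{1+1/k}/(2\|\Lambda\|)$ for all small $t>0$.

**Proof.** Let $p$ be as in Proposition 7. Choose the largest $n$ of the form (2) with $6pn(p^2+1)\le r$. Consecutive values of $n$ have ratio at most $3$, so $n=\Omega(r)$ and $m=(n-1)^2/16=\Omega(r^2)$. Apply Propositions 7 and 8 with $Y=R(X,tV)$. For the last claim, take $R$ projective, which Proposition 3 allows. ∎

In Theorem 9, as in Proposition 4, $d(X+tV,C)/t^2\to\infty$. The second-order tangent set to $C$ at $X$ in the direction $V$ is therefore empty, and no twice differentiable curve in $C$ leaves $X$ with velocity $V$.

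## 6. On the backtracking retracted line search

This section concerns Algorithm 1 of Olikier (2024). Given $\beta,c\in(0,1)$, a direction $V\in T_C(X)$ with slope $\langle\nabla f(X),V\rangle=-\eta<0$, and an initial step size $\alpha>0$, it tries $t=\alpha,\alpha\beta,\alpha\beta^2,\dots$ until
$$f(R(X,tV))\le f(X)-c\,t\,\eta.\tag{17}$$
If the error of $R$ is $O(t^2)$ and $\nabla f$ is Lipschitz, then (17) holds for all $t$ up to a multiple of $\eta$. On $C$, this threshold becomes a very high power of $\eta$.

**Proposition 10.**

**(i)** Let $R$ be projective, $X\in C$, $V\in T_C(X)$, $L>0$, and $\theta=2^{-\kappa_2r^2}$. There is $K>0$ such that, for every $f$ with $L$-Lipschitz gradient, $\|\nabla f(X)\|\le L$, and slope $-\eta<0$ along $V$, condition (17) holds for
$$0<t\le\min\big\{1,\ ((1-c)\eta/K)^{1/\theta}\big\}.$$

**(ii)** Let $X,V,\Lambda,k$ be as in Theorem 9. For $\eta>0$, the function
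$$f_\eta(Y):=\tfrac12\Big\|Y-X+\Lambda-\eta\frac{V}{\|V\|^2}\Big\|^2$$
has slope $-\eta$ at $X$ along $V$. For every retraction $R$, there is $t_0>0$, independent of $\eta$, such that
$$f_\eta(R(X,tV))>f_\eta(X)\qquad\text{whenever }(4\eta)^k<t\le t_0.$$
Hence, if $\alpha\le t_0$, the number of reductions of the step size is at least
$$\frac{k\ln(1/(4\eta))+\ln\alpha}{\ln(1/\beta)}.$$

**Proof.** Let $Y:=R(X,tV)$.

(i) By Proposition 3, there is $K_0$ such that $\|Y-X-tV\|\le K_0t^{1+\theta}$ for $t\le1$. Moreover, $\|Y-X\|\le2t\|V\|$. Thus
$$f(Y)-f(X)\le-\eta t+LK_0t^{1+\theta}+2L\|V\|^2t^2,$$
and $K:=L(K_0+2\|V\|^2)$ is suitable.

(ii) We have $\nabla f_\eta(X)=\Lambda-\eta V/\|V\|^2$ and $\Lambda\perp V$, which gives the slope. By Theorem 9 and Definition 1, there is $t_0>0$ such that, for $0<t\le t_0$,
$$\langle\Lambda,Y-X\rangle\ge\tfrac12t^{1+1/k},\qquad\langle V,Y-X\rangle\le2t\|V\|^2.$$
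By convexity, $f_\eta(Y)-f_\eta(X)\ge\frac12t\,(t^{1/k}-4\eta)$. An accepted step size $\alpha\beta^i\le t_0$ must therefore be at most $(4\eta)^k$. ∎

The restriction $\alpha\le t_0$ appears because Definition 1 says nothing about long steps. The direction $V$ is admissible in the algorithm, but it is not claimed to be a direction of steepest descent.

## 7. Conclusion

On real third-order tensors of border rank at most $r$, projective retractions follow every tangent half-line with an error exponent $1+2^{-O(r^2)}$ (Proposition 3). For large $r$ and dimensions at least $2r$, no retraction improves on this in the worst case, apart from the constant in front of $r^2$ (Theorem 9). These constants have not been optimized, but the exponent $2$ fails as early as $r=5$ (Proposition 4). Under the assumptions of Theorem 9, and from a sufficiently small initial step size, backtracking with a projective retraction needs $2^{\Theta(r^2)}\ln(1/\eta)/\ln(1/\beta)$ reductions in the worst case as $\eta\to0$, and the lower bound holds for every retraction (Proposition 10). Analyses that assume a quadratic error bound at every point therefore do not extend from low-rank matrices to this set.

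## References

Absil, P.-A. and Malick, J. (2012). Projection-like retractions on matrix manifolds. *SIAM J. Optim.*, 22(1), 135–158.

Basu, S., Pollack, R., and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition.

Bini, D. (1980). Relations between exact and approximate bilinear algorithms. Applications. *Calcolo*, 17, 87–97.

Breiding, P. and Vannieuwenhoven, N. (2018). A Riemannian trust region method for the canonical tensor rank approximation problem. *SIAM J. Optim.*, 28(3), 2435–2465.

de Silva, V. and Lim, L.-H. (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM J. Matrix Anal. Appl.*, 30(3), 1084–1127.

Håstad, J. (1990). Tensor rank is NP-complete. *J. Algorithms*, 11(4), 644–654.

Hosseini, S. and Uschmajew, A. (2019). A gradient sampling method on algebraic varieties and application to nonsmooth low-rank optimization. *SIAM J. Optim.*, 29(4), 2853–2880.

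Kollár, J. (1999). An effective Łojasiewicz inequality for real polynomials. *Period. Math. Hungar.*, 38(3), 213–221.

Lehmkuhl, T. and Lickteig, T. (1989). On the order of approximation in approximative triadic decompositions of tensors. *Theoret. Comput. Sci.*, 66(1), 1–14.

Olikier, G. (2024). Retractions on closed sets. arXiv:2402.08536.

Schaefer, M. and Štefankovič, D. (2018). The complexity of tensor rank. *Theory Comput. Syst.*, 62, 1161–1174.

Schneider, R. and Uschmajew, A. (2015). Convergence results for projected line-search methods on varieties of low-rank matrices via Łojasiewicz inequality. *SIAM J. Optim.*, 25(1), 622–646.

Schwinger, J. (1960). Unitary operator bases. *Proc. Natl. Acad. Sci. USA*, 46(4), 570–579.

Shitov, Y. (2016). How hard is the tensor rank? arXiv:1611.01559.

Sós, V.T. (1958). On the distribution mod 1 of the sequence $n\alpha$. *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.*, 1, 127–134.

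Strassen, V. (1987). Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.*, 375/376, 406–443.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.*, 84(2), 497–540.

Yang, Y., Gao, B., and Yuan, Y.-x. (2025). Variational analysis of determinantal varieties. arXiv:2511.22613.
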